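\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\comp}[1]{\langle #1\rangle}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\Mag}{mag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}

\begin{document}

\title{How Many Linear Solves Does a Tight Enclosure of Preconditioned Interval Linear Equations Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an interval linear system of order $n$ with identity midpoint matrix, the magnitude method obtains an enclosure from one solve with the comparison matrix, while the formula for the exact hull uses $n$ solves. We determine what lies in between. For $0<\eps\leq1$, a deterministic method with $O(\eps^{-1}\log(1+\eps n))$ solves gives an enclosure at most $1+\eps$ times as wide as the hull in every coordinate. For large $n$ and $\eps$ bounded away from $1$, this number is optimal up to a constant factor among the methods that always return a valid enclosure and access the matrix by solves and matrix--vector products. In this model, no worst-case factor smaller than the factor $2$ of the magnitude method can be attained with $o(\log n)$ solves and products.
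\end{abstract}

\section{Introduction}

Interval linear equations model linear systems whose data are known only up to given bounds. The basic task is to compute a box that certainly contains every solution. The smallest such box is NP-hard to find \cite{Fie}, so solvers usually precondition the system and accept an overestimate \cite{Neu90,Rum}. For the preconditioned system, the smallest box has a closed form \cite{Han,Neu99,NK,Roh}, which can be evaluated by solving $n$ real systems with a common matrix. The magnitude method of Hlad\'{\i}k \cite{Hla} solves only one. We ask how many solves are needed for a prescribed tightness.

Let us fix the notation. Interval numbers, vectors and matrices are set in bold. The superscripts $c$ and $\Delta$ denote the midpoint and the radius, and $\Mag(\iv b):=|b^c|+b^\Delta$. Inequalities are entrywise, $e$ is the vector of ones, $a^\pm:=\max\{\pm a,0\}$, and logarithms are natural. A system $\iv Ax=\iv b$ of order $n\geq2$ has the solution set
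$$
\Sigma:=\{x\in\R^n;\ Ax=b\text{ for some }A\in\iv A,\ b\in\iv b\}.
$$
An enclosure is an interval vector containing $\Sigma$, and the hull $\iv\Sigma$ is the smallest enclosure.

We always suppose that $A^c=I_n$ and that the spectral radius of $A^\Delta$ is less than one. This is the standard setting after midpoint preconditioning, and all our statements on tightness and cost refer to the system in this form. The comparison matrix is $\comp A=I_n-A^\Delta$, and we put
$$
M:=\comp A^{-1}=\sum_{k\geq0}(A^\Delta)^k,\qquad
u:=M\Mag(\iv b),\qquad d_i:=M_{ii},\qquad \beta:=|b^c|.
$$
Then $M\geq0$, $d_i\geq1$ and $u_i\geq d_i\Mag(\iv b_i)\geq\beta_i$. For $w\geq\beta_i$ and $\delta\geq1$ define
\begin{equation}\label{eqX}
\iv x_i(w,\delta):=\pm\left[\min\Big\{2\delta\beta_i-w,\ \beta_i-\frac{w-\beta_i}{2\delta-1}\Big\},\ w\right],
\end{equation}
with the plus sign if $b^c_i\geq0$ and the minus sign otherwise. In the form given by Rohn \cite{Roh}, the formula for the hull is as follows.

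\begin{theorem}[Hansen--Bliek--Rohn]\label{thmHBR}
We have $\iv\Sigma_i=\iv x_i(u_i,d_i)$ for $i=1,\dots,n$.
\end{theorem}

By a \emph{solve} we mean the computation of $Mv$ for one vector $v$. The vector $u$ costs one solve, so the expensive part is $d$. The magnitude method \cite{Hla} replaces $d_i$ by the lower bound $\delta=(1+a^\Delta_{ii})/(1-((A^\Delta)^2)_{ii})$ and returns
$$
\frac{\iv b_i+(\sum_{j\neq i}a^\Delta_{ij}u_j-\gamma_iu_i)[-1,1]}{\iv a_{ii}+\gamma_i[-1,1]},
\qquad \gamma_i:=1-a^\Delta_{ii}-1/\delta.
$$
Since $\comp Au=\Mag(\iv b)$, the numerator is $\pm[2\beta_i-u_i/\delta,\,u_i/\delta]$ and the denominator is $[1/\delta,\,2-1/\delta]$. The result is therefore $\iv x_i(u_i,\delta)$. The limits of the Krawczyk and interval Gauss--Seidel iterations \cite{Hla,Neu90} have the same form, with $\delta=1$ and $\delta=1/(1-a^\Delta_{ii})$, respectively.

On random data the magnitude method comes very close to the hull \cite{Hla}. In the worst case, all three methods lose a factor of $2$. Given $\eps\in(0,1]$, we want an enclosure $\iv x$ with
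\begin{equation}\label{eqTight}
x_i^\Delta\leq(1+\eps)\Sigma_i^\Delta,\qquad i=1,\dots,n.
\end{equation}
We show that the cost of this guarantee is governed by
$$
Q(n,\eps):=\frac{\log(1+\eps n)}{\eps}.
$$
This quantity decreases in $\eps$, from $n$ at $\eps\to0$ to $\log(1+n)$ at $\eps=1$. A deterministic method attains \eqref{eqTight} with $O(Q(n,\eps))$ solves, with no assumption on sparsity or conditioning (Theorem~\ref{thmUp}). For large $n$ and $\eps\leq\eps_0<1$, the same order is necessary for every method that never returns an invalid enclosure and accesses the matrix by solves and products (Theorem~\ref{thmLow}). When $\Mag(\iv b)>0$, our method can also be run in expected time almost linear in the input size, times $1/\eps$ and logarithms of condition numbers (Proposition~\ref{propTime}).

To our knowledge, this trade-off has not been studied for interval systems. We reduce it to bounding the diagonal of a stochastic matrix, and for this task there are several related techniques. Probing by vectors that come from a graph colouring \cite{TS} relies on a decay of the off-diagonal entries. Stochastic diagonal estimators \cite{BN,BKS} may fail, and so may the Count-Min sketch \cite{CM}, which would take $O(\eps^{-1}\log n)$ solves. They therefore give no guaranteed enclosure. The deterministic sketches of Nelson, Nguyen and Woodruff \cite{NNW} recover all entries of a vector of unit $1$-norm within $\eps$ from
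$$
O\big(\eps^{-2}\min\{\log n,\ (\log n/\log(1/\eps))^2\}\big)
$$
fixed linear measurements. Combined with our reduction, this is the best guaranteed bound that we can extract from the literature. The factor $\eps^{-2}$ is necessary in their problem when $\eps^{-2}<n/2$. We remove one factor $1/\eps$ by using nonnegativity and choosing the right-hand sides adaptively.

\section{Overestimation and the diagonal}

By \eqref{eqX}, the radius of $\iv x_i(w,\delta)$ is
\begin{equation}\label{eqRad}
r_i(w,\delta)=\max\Big\{w-\delta\beta_i,\ \frac{\delta}{2\delta-1}(w-\beta_i)\Big\}.
\end{equation}
The first term minus the second equals $(\delta-1)(w-2\delta\beta_i)/(2\delta-1)$. Thus the first term attains the maximum if $w\geq2\delta\beta_i$, and the second one if $w\leq2\delta\beta_i$. We begin with an elementary consequence of Theorem~\ref{thmHBR}.

\begin{proposition}\label{propTwo}
If $w\geq u_i$ and $1\leq\delta\leq d_i$, then $\iv\Sigma_i\subseteq\iv x_i(w,\delta)$ and
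$$
\tfrac12(u_i-\beta_i)\leq\Sigma_i^\Delta\leq r_i(u_i,\delta)\leq u_i-\beta_i.
$$
\end{proposition}

\begin{proof}
Both terms of the minimum in \eqref{eqX} are nonincreasing in $w$ and nondecreasing in $\delta$, which gives the inclusion. The outer inequalities follow from \eqref{eqRad} and $\frac12\leq\frac{\delta}{2\delta-1}\leq1$.
\end{proof}

So the three cheap methods overestimate by a factor of at most $2$. This factor is sharp.

\begin{example}\label{exCycle}
Let $0<\theta<1$ and
$$
A^\Delta=\begin{pmatrix}0&\theta&0\\0&0&1\\1&0&0\end{pmatrix},\qquad
\iv b=\begin{pmatrix}1\\0\\0\end{pmatrix}.
$$
Here $u_1=d_1=1/(1-\theta)$. The diagonals of $A^\Delta$ and $(A^\Delta)^2$ vanish, so all three methods use $\delta=1$. They overestimate the first radius by the factor $1+\theta$. For $\theta=0.9$ they return $[-8,10]$, whereas $\iv\Sigma_1=[10/19,10]$.
\end{example}

To come close to the hull, we need not know $d_i$ with a small relative error. The following weaker condition is enough, even if the hull is very narrow compared with its magnitude.

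\begin{proposition}\label{propErr}
Let $1\leq\delta\leq d_i$ and $(d_i-\delta)\beta_i\leq\mu u_i$, where $0\leq\mu<\frac12$. Then
$$
r_i(u_i,\delta)\leq\Sigma_i^\Delta/(1-2\mu).
$$
\end{proposition}

\begin{proof}
Write $r:=r_i(u_i,\delta)$. There are two cases.

1) Let $u_i\geq2\delta\beta_i$. Then $r=u_i-\delta\beta_i\geq u_i/2$, whence
$$
\Sigma_i^\Delta\geq u_i-d_i\beta_i\geq r-\mu u_i\geq(1-2\mu)r.
$$

2) Let $u_i<2\delta\beta_i$. Then $d_i-\delta\leq2\mu\delta$, and both radii are given by the second term of \eqref{eqRad}. Hence
$$
r=\Big(1+\frac{d_i-\delta}{d_i(2\delta-1)}\Big)\Sigma_i^\Delta\leq(1+2\mu)\Sigma_i^\Delta\leq\frac{\Sigma_i^\Delta}{1-2\mu}.\qedhere
$$
\end{proof}

\section{Probing magnitude method}

The matrix with entries $M_{ij}\Mag(\iv b_j)/u_i$ is stochastic when $u>0$. By Proposition~\ref{propErr}, it suffices to bound its diagonal from below with an additive error of order $\eps$.

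We describe the method with a tolerance $\eta\geq0$, so that it covers inexact solves as well. For exact solves, $\eta=0$. Let $\overline u$ satisfy
\begin{equation}\label{eqU}
u\leq\overline u\leq u+\eta(u-\beta).
\end{equation}
Put $S_{ij}:=M_{ij}\Mag(\iv b_j)/\overline u_i$, with a zero row if $\overline u_i=0$. Then $S\geq0$ and its row sums are at most one. For an index set $C$, write $S(i,C):=\sum_{j\in C}S_{ij}$. To \emph{probe} $C$ means to compute numbers $\tilde S(i,C)\geq0$ such that
\begin{equation}\label{eqProbe}
S(i,C)-\eta\leq\tilde S(i,C)\leq S(i,C),\qquad i=1,\dots,n.
\end{equation}
A probe costs one solve. Its right-hand side agrees with $\Mag(\iv b)$ on $C$ and is zero elsewhere.

For a partition $\PP$ of $\{1,\dots,n\}$, let $P(i)$ be the class containing $i$. The \emph{defect} of $\PP$ is
$$
\max_i\ S(i,P(i)\setminus\{i\}).
$$
Probing the classes determines the diagonal of $S$ up to the defect and the tolerance. We therefore seek a partition with few classes and a small defect.

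\subsection{Reducing the defect}

Probing the classes shows how each row of $S$ is distributed among them, but not how it is distributed inside them. We treat the two parts differently. Inside the classes we separate the indices by an error-correcting code, which works for every distribution. To save solves, we let many classes share one right-hand side, and we use the known distribution to decide which ones. The device of letting every index select its best code position comes from the colour reduction of Linial \cite{Lin} and Kuhn \cite{Kuh}. The weight doubling and the greedy labelling below are standard derandomization tools.

\begin{alg}\label{algRound}
The input is a number $\mu\in[1/n,1]$ and a partition $\PP$ of defect at most $\mu$. Put
$$
k:=\lceil1/\mu\rceil,\qquad g:=\lceil n/k\rceil,\qquad L:=\lceil18\log(2g)\rceil,\qquad m:=400k.
$$
\begin{enumerate}
\item\label{stSplit}
Split every class $C$ into $\lceil|C|/g\rceil$ classes of size at most $g$. Call the result $\PP$ again, and probe its classes.
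\item\label{stCode}
Give every index $j$ a word $z(j)\in\{0,1\}^L$ so that the words of two different indices from one class agree in at most $2L/3$ positions.
\item\label{stLabel}
Start with weights $\pi_i:=1$. For $l=1,\dots,L$, find a labelling $\varphi_l\colon\PP\to\{1,\dots,m\}$ such that
$$
\sum_i\pi_if_{il}\leq\frac1m\sum_i\pi_i,\qquad\text{where}\quad
f_{il}:=\sum_{\substack{C\in\PP,\ C\neq P(i)\\ \varphi_l(C)=\varphi_l(P(i))}}\tilde S(i,C).
$$
If $f_{il}>\mu/20$, call the position $l$ \emph{bad} for $i$ and double $\pi_i$. At the end, an index with more than $L/6$ bad positions is \emph{exceptional}.
\item
For each $l$, divide the indices $j$ into at most $2m$ cells according to the pair $(\varphi_l(P(j)),z_l(j))$, and probe the cells. Let $D_l(i)$ be the cell containing $i$.
\item
Every nonexceptional index $i$ selects a position $l$ minimizing $\tilde S(i,D_l(i))$. Two such indices share a class of the output partition if they selected the same position and lie in the same cell for it. Exceptional indices form singletons.
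\end{enumerate}
\end{alg}

\begin{lemma}\label{lemRound}
Let $\eta\leq\mu/(20n)$. Then Algorithm~\ref{algRound} can be carried out, and its output has defect at most $0.9\mu$ and $O(Q(n,\mu))$ classes. If the input has $N$ classes, it takes $N+O(Q(n,\mu))$ probes and $O((N+Q(n,\mu))\,n\log n)$ other operations.
\end{lemma}

\begin{proof}
Step~\ref{stSplit} adds at most $n/g\leq k$ classes and does not increase the defect.

By Hoeffding's inequality, at most a fraction $\exp(-L/18)\leq1/(2g)$ of all words lie within distance $L/3$ of a given word. Hence $g$ words as required in step~\ref{stCode} can be chosen greedily and used in every class. This is the Gilbert--Varshamov bound, and the deterministic construction in \cite{PR} produces such words in $O(gL^2)$ operations.

For step~\ref{stLabel}, give each pair of distinct classes $C,C'$ the weight
$$
\sum_{i\in C}\pi_i\tilde S(i,C')+\sum_{i\in C'}\pi_i\tilde S(i,C).
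$$
The weights of all pairs add up to at most $\sum_i\pi_i$, and those of the equally labelled pairs add up to $\sum_i\pi_if_{il}$. Process the classes one at a time. Give each the label that minimizes its total weight to the earlier classes with that label. This minimum is at most $1/m$ of its weight to all earlier classes, so the required inequality holds. One labelling takes $O(n|\PP|)$ operations.

The indices for which $l$ is bad carry at most a fraction $20/(m\mu)\leq1/20$ of the current weight. So at the end $\sum_i\pi_i\leq n\exp(L/20)$. An exceptional index has weight above $2^{L/6}$. Since $\frac16\log2-\frac1{20}>\frac1{18}$, there are at most $n\exp(-L/18)\leq k$ exceptional indices. The output thus has at most $2mL+k$ classes, and there are at most $N+k+2mL$ probes. All the stated counts follow from $k\leq2/\mu$, $g\leq1+\mu n$ and $\mu n\geq1$.

It remains to bound the defect at a nonexceptional index $i$. By step~\ref{stCode},
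$$
\sum_{l=1}^LS\big(i,(D_l(i)\cap P(i))\setminus\{i\}\big)\leq\tfrac23L\mu.
$$
At least $5L/6$ positions are not bad for $i$. For one of them, say $l$, the summand is therefore at most $0.8\mu$. The other classes contribute at most $f_{il}+(n-1)\eta$ to $S(i,D_l(i))$, so
$$
S(i,D_l(i))\leq S_{ii}+0.85\mu+(n-1)\eta.
$$
By \eqref{eqProbe}, the position $l'$ selected by $i$ satisfies
$$
S(i,D_{l'}(i))\leq S(i,D_l(i))+\eta\leq S_{ii}+0.9\mu.
$$
The new class of $i$ is contained in $D_{l'}(i)$, which completes the proof.
\end{proof}

Repeating the reduction gives the whole method.

\begin{alg}[Probing magnitude method]\label{algMain}
Let $0<\eps\leq1$ and $0\leq\eta\leq\eps/(160n)$.
\begin{enumerate}
\item
Compute $\overline u$ satisfying \eqref{eqU}.
\item
If $\eps n<8$, let $\PP$ consist of singletons. Otherwise start with a single class and $\mu:=1$. While $\mu>\eps/8$, apply Algorithm~\ref{algRound} and replace $\mu$ by $0.9\mu$.
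\item
Probe the classes of $\PP$ and put
$$
q_i:=\tilde S(i,P(i))-\eps/8,\qquad
\delta_i:=\max\{1,\ q_i\overline u_i/\Mag(\iv b_i)\},
$$
with $\delta_i:=1$ if $\Mag(\iv b_i)=0$.
\item
Return $\iv x^*_i:=\iv x_i(\overline u_i,\delta_i)$, $i=1,\dots,n$.
\end{enumerate}
\end{alg}

\subsection{Properties}

\begin{theorem}\label{thmUp}
Algorithm~\ref{algMain} returns an enclosure satisfying \eqref{eqTight}. It uses $O(Q(n,\eps))$ solves and $O(Q(n,\eps)\,n\log n)$ other operations, with absolute constants.
\end{theorem}

\begin{proof}
A single class has defect at most one. By Lemma~\ref{lemRound}, the final partition has defect at most $\eps/8$. Hence
$$
S_{ii}-\eps/8-\eta\leq q_i\leq S_{ii}.
$$
Since $S_{ii}\overline u_i=d_i\Mag(\iv b_i)$, we get $1\leq\delta_i\leq d_i$, and $\iv x^*$ is an enclosure by Proposition~\ref{propTwo}. We also get
$$
(d_i-\delta_i)\beta_i\leq(\eps/8+\eta)\overline u_i\leq(\eps/8+\eta)(1+\eta)u_i\leq\eps u_i/6.
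$$
Proposition~\ref{propErr} now yields $r_i(u_i,\delta_i)\leq(1+\eps/2)\Sigma_i^\Delta$. By \eqref{eqRad}, \eqref{eqU} and Proposition~\ref{propTwo}, passing from $u_i$ to $\overline u_i$ increases the radius by at most $\eta(u_i-\beta_i)\leq2\eta\Sigma_i^\Delta$. This proves \eqref{eqTight}.

If $\eps n<8$, we use $n+1=O(Q(n,\eps))$ solves. Otherwise the number of solves is $O(\sum_\mu Q(n,\mu))$, where $\mu$ runs over the values used in the loop. Write $\mu=\lambda\eps/8$ with $\lambda>1$. Since $\log(1+\eps n/8)\geq\log2>\frac12$, we have
$$
Q(n,\mu)\leq\frac{\log\lambda+\log(1+\eps n/8)}{\lambda\eps/8}\leq8\,\frac{1+2\log\lambda}{\lambda}\,Q(n,\eps).
$$
The values of $\lambda$ form a geometric progression with ratio $0.9$, so the sum is $O(Q(n,\eps))$. The other operations are summed in the same way.
\end{proof}

Since few solves are needed and they may be inexact, we can do without a factorization of $\comp A$. Let $\nu$ be $n$ plus the number of nonzero entries of $A^\Delta$. We count exact arithmetic operations.

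We use the M-matrix solver of Ahmadinejad, Jambulapati, Saberi and Sidford \cite[Theorems~2 and~5]{AJSS}. Given $K\geq\max\{\|M\|_1,\|M\|_\infty\}$, a vector $v$ and $\xi\in(0,\frac12)$, it takes $\nu^{1+o(1)}\log^{O(1)}(K/\xi)$ operations. With probability bounded away from zero, it finds $y$ such that $\|v-\comp Ay\|_2\leq\xi\|v\|_2$.

\begin{proposition}\label{propTime}
Let $\Mag(\iv b)>0$, and let $\chi$ be the ratio of its largest and smallest entry. An enclosure satisfying \eqref{eqTight} can be computed
\begin{enumerate}
\item
deterministically in $O\big(\nu\,Q(n,\eps)\log(n\chi/\eps)/(1-\|A^\Delta\|_\infty)\big)$ operations, if $\|A^\Delta\|_\infty<1$;
\item
in an expected number of $\eps^{-1}\nu^{1+o(1)}\log^{O(1)}(2K\chi/\eps)$ operations, if a bound $K$ as above is given. Here only the running time is random; the enclosure is always valid and satisfies \eqref{eqTight}.
\end{enumerate}
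\end{proposition}

\begin{proof}
Put $\eta:=\eps/(160n)$. Every right-hand side in Algorithm~\ref{algMain} satisfies $0\leq v\leq\Mag(\iv b)$. We claim that it suffices to find $y$ with
\begin{equation}\label{eqRes}
|v-\comp Ay|\leq\tfrac\eta3\Mag(\iv b).
\end{equation}
Indeed, $M\geq0$ then gives $|Mv-y|\leq\eta u/3$. For $v=\Mag(\iv b)$, the vector $y':=y/(1-\eta/3)$ satisfies $u\leq y'\leq(1+\eta)u$. So $\overline u:=\Mag(\iv b)+A^\Delta y'$ satisfies \eqref{eqU}, because $A^\Delta u=u-\Mag(\iv b)\leq u-\beta$. For a probe, the numbers $(y_i/\overline u_i-\eta/3)^+$ satisfy \eqref{eqProbe}.

In the first case take $y=\sum_{k<t}(A^\Delta)^kv$. Its residual is $(A^\Delta)^tv$, so \eqref{eqRes} holds once $t\geq\log(3\chi/\eta)/(1-\|A^\Delta\|_\infty)$. In the second case run the cited solver with $\xi=\eta/(3\chi\sqrt n)$, test \eqref{eqRes} in $O(\nu)$ operations, and repeat until the test succeeds. Theorem~\ref{thmUp} gives both bounds.
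\end{proof}

\section{Lower bound}

We first specify the competing methods. A method is given $n$, $\eps$, $\iv b$ and the diagonals of $A^\Delta$ and $(A^\Delta)^2$. It obtains all further information by \emph{calls}. A call on a vector $v\in\R^n$ returns
$$
Mv,\qquad M^Tv,\qquad A^\Delta v,\qquad (A^\Delta)^Tv.
$$
The vectors may be chosen adaptively and at random, and all other computation is free. The method is \emph{verified} if its output is an enclosure for every system and every outcome of its random choices. The magnitude method is a verified method with one call, and Algorithm~\ref{algMain} is a verified method with $O(Q(n,\eps))$ calls.

\begin{theorem}\label{thmLow}
For every $\eps_0\in(0,1)$ there are $c_0>0$ and $n_0$ with the following property. For all $n\geq n_0$ and $0<\eps\leq\eps_0$, there is a system of order $n$ on which no run of a verified method attains \eqref{eqTight} with fewer than $c_0Q(n,\eps)$ calls. For $\eps\leq1/200$, the same holds for the weaker requirement
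\begin{equation}\label{eqSum}
\sum_ix_i^\Delta\leq(1+\eps)\sum_i\Sigma_i^\Delta.
\end{equation}
\end{theorem}

The ratio of the sums in \eqref{eqSum} is the measure of tightness used in the experiments of \cite{Hla}. Together with Proposition~\ref{propTwo}, the theorem exhibits a threshold for the coordinatewise factor. One call guarantees the factor $2$, while every fixed factor in $(1,2)$ requires $\Theta(\log n)$ calls.

For the proof, we perturb a fixed system so that the answers to a given list of calls stay the same and the hull grows. By duality, the only obstacle to such a perturbation is a matrix of low rank that resembles the identity. We first rule out such matrices.

\subsection{A bound on the rank}

Alon \cite{Alo} bounded the rank of matrices with unit diagonal and uniformly small off-diagonal entries. In our setting, the negative entries are controlled only on average. The proof below is a one-sided variant of the volume argument in \cite[Theorem~8]{NNW}. As in \cite{PW}, it is phrased in terms of a noisy channel.

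\begin{lemma}\label{lemRank}
Let $s\geq1$ and $g\geq2$ be integers, let $\lambda\geq0$, and suppose that $s=1$ or $\lambda\leq1/16$. Let $F\in\R^{sg\times sg}$ satisfy, for every $i$,
$$
F_{ii}=1,\qquad\sum_{j\neq i}F_{ij}^+\leq\frac14,\qquad\sum_{j\neq i}F_{ij}^-\leq\lambda g.
$$
Then
$$
\rank F\geq\frac{s\log g}{2\log(13(1+\lambda))}.
$$
\end{lemma}

\begin{proof}
Divide the indices into $s$ groups of size $g$. Form a random set $T$ by choosing one index from each group, uniformly and independently. Let $Z$ be the sum of the columns of $F$ indexed by $T$. Then
$$
Z_i\leq\tfrac54\ \text{ always},\qquad Z_i\leq\tfrac14\ \text{ if }i\notin T,\qquad \mathbb EZ_i\geq-\lambda.
$$
Given $i\in T$, the sum $\sum_{j\in T\setminus\{i\}}F_{ij}^-$ has mean at most $\lambda$, and it vanishes if $s=1$. By Markov's inequality,
\begin{equation}\label{eqZ}
\Pr(Z_i\geq\tfrac34\mid i\in T)\geq\tfrac34.
\end{equation}

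Let $\mathcal K$ be the convex hull of the values of $Z$, and let $k$ be its dimension. Then $1\leq k\leq\rank F$, and $\mathbb EZ$ lies in the relative interior of $\mathcal K$. Let $\mathcal X$ be the family of distributions on $\mathcal K$ with mean $\mathbb EZ$ and a bounded density with respect to the $k$-dimensional volume. This family is nonempty, and the differential entropy $h$ has a finite supremum $h^*$ on it. Take $X$ independent of $T$ with a distribution in $\mathcal X$, and put
$$
Y:=(1-t)Z+tX,\qquad t:=\frac1{13(1+\lambda)}.
$$
The distribution of $Y$ is again in $\mathcal X$. Writing $H$ for the Shannon entropy and expressing the mutual information of $T$ and $Y$ in two ways, we obtain
\begin{equation}\label{eqInfo}
H(T)-H(T\mid Y)=h(Y)-h(Y\mid T)\leq h^*-h(X)+k\log(1/t).
\end{equation}

Next we show that $Y$ reveals much of $T$. Since $X\in\mathcal K$, we have $X_i\leq\frac54$. Thus $Y_i\leq\frac14+t$ whenever $i\notin T$. The variable $\frac54-X_i$ is nonnegative with mean at most $\frac54+\lambda$, so $X_i\geq-4(1+\lambda)$ with probability at least $\frac34$. Together with \eqref{eqZ}, this shows that given $i\in T$, with probability at least $\frac12$,
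$$
Y_i\geq\tfrac34(1-t)-4(1+\lambda)t>\tfrac14+t.
$$
So for each group, with probability at least $\frac12$ some coordinate of $Y$ in the group exceeds $\frac14+t$, and this coordinate is then the chosen index. The conditional entropy of the chosen index given $Y$ is therefore at most $\frac12\log g$.

Consequently $H(T\mid Y)\leq\frac s2\log g$, while $H(T)=s\log g$. Letting $h(X)\to h^*$ in \eqref{eqInfo} gives $k\log(1/t)\geq\frac s2\log g$.
\end{proof}

\subsection{Indistinguishable systems}

\begin{lemma}\label{lemPert}
Let $\tau\in(0,\frac12]$ and $\theta:=1-\tau$. There is $c\in(0,\tau^2/2]$, depending only on $\tau$, with the following property. Let $1/(cN)\leq\omega\leq\theta^2$, and let $V$ be a subspace of $\R^N$ with $\dim V\leq c\,Q(N,\omega)$. Then there is $E\in\R^{N\times N}$ such that $Ev=E^Tv=0$ for all $v\in V$, $\tr E\leq-\omega N$, and
\begin{equation}\label{eqBox}
-\theta\leq E_{ii}\leq0,\qquad-\frac\tau N\leq E_{ij}\leq\frac{\tau^2\omega}2\quad(i\neq j).
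\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the box \eqref{eqBox}, and let $\mathcal L$ be the space of matrices with $Ev=E^Tv=0$ for all $v\in V$. Its orthogonal complement $\mathcal L^\perp$ is spanned by the matrices $xv^T$ and $vx^T$ with $v\in V$. Hence every matrix in $\mathcal L^\perp$ has rank at most $2\dim V$. Since $0\in\mathcal B\cap\mathcal L$, linear programming duality gives
$$
\max_{E\in\mathcal B\cap\mathcal L}(-\tr E)=\min_{F\in\mathcal L^\perp}\ \max_{E\in\mathcal B}\ \tr\big((F-I_N)^TE\big).
$$
Suppose that the required $E$ does not exist. Then some $F\in\mathcal L^\perp$ satisfies
$$
\theta\sum_i(1-F_{ii})^++\sum_iR_i\leq\omega N,\qquad\text{where}\quad
R_i:=\sum_{j\neq i}\Big(\frac{\tau^2\omega}2F_{ij}^++\frac\tau NF_{ij}^-\Big).
$$
We extract from $F$ a matrix to which Lemma~\ref{lemRank} applies.

Since $\omega\leq\theta^2$, at most $(1-\tau)N/(1-\tau/2)\leq(1-\tau/2)N$ indices have $F_{ii}<\tau/2$. At most $\tau N/4$ indices have $R_i>4\omega/\tau$. Take the principal submatrix on the remaining indices, of which there are at least $\tau N/4$, and divide each row by its diagonal entry. With $a:=16/\tau^4$, the resulting matrix $G$ satisfies
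$$
G_{ii}=1,\qquad\sum_{j\neq i}G_{ij}^+\leq a,\qquad\sum_{j\neq i}G_{ij}^-\leq a\omega N.
$$
Select each index of $G$ independently with probability $1/(8a)$. Then discard every selected $i$ for which the sum of $G_{ij}^+$ over the other selected $j$ exceeds $\frac14$. By Markov's inequality, a selected index is discarded with probability at most $\frac12$. So for some outcome, the set $J$ of survivors has $|J|\geq c_1N$, where $c_1:=\tau/(64a)$.

Put $g_0:=\lceil16a\omega N\rceil$. As $\omega N\geq1$, we have $1+\omega N\leq g_0\leq17a\omega N$. There are two cases.

1) Let $g_0\leq|J|$. Apply Lemma~\ref{lemRank} to a principal submatrix of $G$ within $J$, with
$$
g=g_0,\qquad\lambda=\frac1{16},\qquad s=\Big\lfloor\frac{|J|}{g_0}\Big\rfloor\geq\frac{c_1}{34a\omega}.
$$
It shows that $\rank F$ is at least a constant multiple of $Q(N,\omega)$.

2) Let $g_0>|J|$. Then $\omega>c_1/(17a)$, so $Q(N,\omega)\leq(17a/c_1)\log(1+N)$. Since $N\geq1/c$, for small $c$ we have $|J|\geq c_1N\geq\sqrt{1+N}\geq2$. Lemma~\ref{lemRank} with $s=1$, $g=|J|$ and $\lambda=a/c_1$ shows that $\rank F$ is at least a constant multiple of $\log(1+N)$.

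In both cases $\rank F\geq c_2Q(N,\omega)$, where $c_2>0$ depends only on $\tau$. For $c<c_2/2$, this contradicts $\rank F\leq2\dim V$.
\end{proof}

The hard systems are block versions of Example~\ref{exCycle}.

\begin{proof}[Proof of Theorem~\ref{thmLow}]
Let $N:=\lfloor n/3\rfloor$, and let $\tau,\theta,c,\omega$ be as in Lemma~\ref{lemPert}. We choose $\tau$ and $\omega$ at the end. To a row-stochastic matrix $B$ of order $N$ we assign the system
$$
A^\Delta(B):=\begin{pmatrix}0&\theta B&0\\0&0&I_N\\I_N&0&0\end{pmatrix},\qquad
\iv b:=\begin{pmatrix}e\\0\\0\end{pmatrix},
$$
with both padded by zeros to order $n$. The diagonals of $A^\Delta(B)$ and of its square vanish. Its cube is block diagonal with three blocks $\theta B$, so its spectral radius is less than one. We have $u_i=1/\tau$ for $i\leq3N$, and $u_i=0$ otherwise.

For $i\leq N$ we have $\beta_i=1$ and $d_i=\sum_{l\geq0}((\theta B)^l)_{ii}$. Splitting closed walks at their visits to $i$ gives $d_i=1/(1-p_i)$. Here $p_i$ is the total weight, in $\theta B$, of the walks of positive length from $i$ to $i$ with no intermediate visit to $i$. Those of length $l\geq2$ end with a step from some $j\neq i$, so their total weight is at most $\theta^l\max_{j\neq i}B_{ji}$. Therefore
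\begin{equation}\label{eqP}
\theta B_{ii}\leq p_i\leq\theta B_{ii}+\frac{\theta^2}\tau\max_{j\neq i}B_{ji}.
\end{equation}
By \eqref{eqRad}, the hull of the system satisfies
\begin{equation}\label{eqHull}
\Sigma_i^\Delta(B)\geq\frac{\theta/\tau}{1+p_i},\qquad i\leq N,
\end{equation}
with equality if $u_i\leq2d_i$, that is, if $p_i\geq1-2\tau$.

The hard system is the one assigned to
$$
B_0:=\theta I_N+\frac\tau Nee^T.
$$
Put $p:=\theta(\theta+\tau/N)$. For $B_0$ we have $p_i\geq p\geq\theta^2\geq1-2\tau$, so
\begin{equation}\label{eqBase}
\Sigma_i^\Delta(B_0)\leq\frac{\theta/\tau}{1+p},\qquad i\leq N.
\end{equation}

Consider a run of a verified method on this system, with output $\iv x$ and $k$ calls, and suppose that
\begin{equation}\label{eqFew}
9k+1\leq c\,Q(N,\omega).
\end{equation}
Let $M_0:=(I_n-A^\Delta(B_0))^{-1}$. Let $V\subseteq\R^N$ be spanned by $e$ and by the three blocks of $v$, $M_0v$ and $M_0^Tv$ for all called vectors $v$. Take $E$ from Lemma~\ref{lemPert} and put $B:=B_0+E$. This matrix is nonnegative by \eqref{eqBox}, and $Be=e$.

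The matrix $A^\Delta(B)-A^\Delta(B_0)$ and its transpose annihilate $v$, $M_0v$ and $M_0^Tv$ for every called $v$. Hence the products with $v$ are unchanged, and
$$
(I_n-A^\Delta(B))M_0v=v,\qquad(I_n-A^\Delta(B))^TM_0^Tv=v.
$$
So the two systems provide the same initial data and the same answers. With the same random choices, the method returns $\iv x$ for $B$ as well. Since it is verified, $\iv x$ contains both hulls.

As $1/N\leq c\omega\leq\tau^2\omega/2$, the off-diagonal entries of $B$ are at most $\tau^2\omega$. By \eqref{eqP} and $\tr E\leq-\omega N$, the mean of the numbers $p_i$ for $B$ is at most
$$
p-\theta\omega+\theta^2\tau\omega\leq p-\theta^2\omega.
$$
Now \eqref{eqHull} and Jensen's inequality give
\begin{equation}\label{eqOut}
\frac1N\sum_{i\leq N}x_i^\Delta\geq\frac{\theta/\tau}{1+p-\theta^2\omega}.
\end{equation}
It remains to choose the parameters. In both cases below, $\omega$ is admissible in Lemma~\ref{lemPert} for large $n$.

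1) Let $\eps\leq1/200$. Take $\tau=\frac12$ and $\omega=\max\{50\eps,1/(cN)\}$. Then $p\leq\frac12$, and the radii of the hull for $B_0$ add up to at most $N+2\cdot2N=5N$. By \eqref{eqBase} and \eqref{eqOut}, the radii of $\iv x$ exceed them in total by at least
$$
\frac{N\omega/4}{(1+p)^2}\geq\frac{N\omega}9>5\eps N.
$$
So \eqref{eqSum} fails, and hence \eqref{eqTight} fails too. If $\omega=50\eps$, then $Q(N,\omega)\geq Q(n,\eps)/50$. Otherwise $Q(N,\omega)$ is a constant multiple of $N$, while $Q(n,\eps)\leq n$.

2) Let $1/200<\eps\leq\eps_0$. Take $\tau$ so small that $2/(2-\theta^4)>1+\eps_0$, and put $\omega=\theta^2$. By \eqref{eqBase} and \eqref{eqOut}, some $i\leq N$ satisfies
$$
\frac{x_i^\Delta}{\Sigma_i^\Delta(B_0)}\geq\frac{1+p}{1+p-\theta^4}\geq\frac2{2-\theta^4}>1+\eps.
$$
So \eqref{eqTight} fails. Here $Q(N,\omega)\geq\log(1+N)$, while $Q(n,\eps)\leq200\log(1+n)$.

In both cases, a run attaining the required tightness must violate \eqref{eqFew}, and $Q(N,\omega)$ is at least a constant multiple of $Q(n,\eps)$. Since $Q(N,\omega)\geq\log(1+N)\to\infty$, we obtain $k\geq c_0Q(n,\eps)$ for large $n$.
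\end{proof}

\section{Conclusion}

For systems with identity midpoint, the magnitude method and the Hansen--Bliek--Rohn formula are the two ends of one scale. One solve gives the factor $2$, and $O(\eps^{-1}\log(1+\eps n))$ solves give the factor $1+\eps$. For large $n$ and $\eps$ bounded away from $1$, no verified method based on solves and products does better by more than a constant factor.

The result concerns the order of growth. The constants in Algorithm~\ref{algRound} were chosen for a short proof, and with them the method uses fewer than $n$ solves only for very large $n$. We have not tested it numerically, and a tuned implementation with directed rounding remains to be developed. The lower bound does not cover methods that read the individual entries of $A^\Delta$. Whether such methods can achieve almost linear time with a milder dependence on $\eps$ is an open question.

\end{document}
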